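\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\DeclareMathOperator{\GHZ}{GHZ}
\DeclareMathOperator{\rk}{rk}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bQ}{\underline{\mathrm{Q}}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ket}[1]{\left|#1\right\rangle}

\title{GHZ distillation near the min-cut rate\\ from logarithmically many copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If $k$ parties share GHZ states along the edges of a hypergraph of edge-connectivity $\lambda$, then SLOCC transformations asymptotically yield $\lambda$ global GHZ states per copy. We ask how many copies are needed to come close to this rate. For fixed $\lambda\ge2$ and any fixed rate strictly between $1$ and $\lambda$, the answer is $\Theta(\log k)$ in the worst case. We also prove a single-copy bound: with $n$ levels on each edge, the state degenerates to a GHZ state with at least $(n/12k^3)^\lambda$ levels.
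\end{abstract}

\section{Introduction}

A hypergraph describes a way of distributing entanglement: the vertices are parties, and the members of each edge share a Greenberger-Horne-Zeilinger (GHZ) state. Vrana and Christandl \cite{VC} found the asymptotic rate at which such a network yields GHZ states shared by everyone, under stochastic local operations and classical communication (SLOCC). Their theorem extends a result of Strassen \cite{Strassen} on the triangle. It keeps the network fixed while the number of copies tends to infinity. Here we ask how the number of copies has to grow with the number of parties.

\begin{defn}
Let $\psi$ and $\phi$ be unnormalized $k$-partite states. We say that $\psi$ can be converted to $\phi$ by SLOCC if $\phi=(A_1\otimes\cdots\otimes A_k)\psi$ for some linear maps $A_v$. We say that $\psi$ degenerates to $\phi$ if this holds up to $O(\epsilon)$, where the entries of the $A_v$ are Laurent polynomials in $\epsilon$. The border subrank $\bQ(\psi)$ is the largest $r$ for which $\psi$ degenerates to $\GHZ_r=\sum_{i=1}^r\ket{i}^{\otimes k}$.
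\end{defn}

Both relations are transitive. Let $H$ be a hypergraph on $V=\{1,\ldots,k\}$ with edge set $E$, where edges are nonempty and may be repeated. Writing $E_v$ for the set of edges at $v$, we put
\begin{equation}
\GHZ^H_n=\sum_{x\in\{0,\ldots,n-1\}^E}\ \bigotimes_{v\in V}\ket{x|_{E_v}}.
\end{equation}
Thus $t$ copies of $\GHZ^H_2$ are the same as $\GHZ^H_{2^t}$. The edge-connectivity $\lambda=\lambda(H)$ is the least number of edges that meet both sides of a bipartition of $V$. Bipartite ranks give $\bQ(\GHZ^H_n)\le n^\lambda$, and the theorem of \cite{VC} says that the asymptotic rate equals $\lambda$.

The proof in \cite{VC} gives $\bQ(\GHZ^H_n)\ge n^\lambda/(2C_H)^{|E|-\lambda}$. The constant $C_H$ measures the size of an integral orthogonal representation of the line graph. Such a representation is obtained from the theorem of Lov\'asz, Saks and Schrijver \cite{LSS}, with no estimate on $C_H$. Even if $C_H$ were bounded, this inequality would need on the order of $|E|/\lambda$ copies, which for a graph is at least $k/2$. Cycles are better understood. Chang, Gesmundo and Zuiddam \cite{CGZ} show that the border subrank of the $k$-cycle is at least $n^2/(k-2)$, and that for fixed $n$ it drops to $n$ when $k$ is large. So some dependence on $k$ is unavoidable.

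Our method is easiest to see on the cycle. Let the edge labels $x_1,\ldots,x_k$ be residues modulo a prime $p>k$. Party $1$ sees $x_k$ and $x_1$, and party $v\ge2$ sees $x_{v-1}$ and $x_v$. The differences $a_v=x_v-x_{v-1}$ satisfy
\begin{equation}\label{eq:cycle}
a_2+\cdots+a_k=(k-1)\theta,
\end{equation}
where $\theta=(x_k-x_1)/(k-1)$ is known to party $1$. If the parties keep only those terms in which $\theta$ and all $a_v$ lie in $[0,p/k)$, then \eqref{eq:cycle} holds over the integers. They can now locally multiply each term by
\begin{equation}
\epsilon^{\sum_v a_v^2-(k-1)\theta^2}=\epsilon^{\sum_v(a_v-\theta)^2}.
\end{equation}
The leading terms are about $p^2/k$ arithmetic progressions, and these form a GHZ state.

This averaging step works just as well when the $a_v$ are arbitrary local linear forms modulo $p$. Only the weights in the average and the value of $\theta$ have to be small. We show that every hypergraph can be reduced to a GHZ state by local linear constraints and a sequence of averaging steps, all centred at the same party. A single restriction at that party makes every $\theta$ small, so the loss does not grow with the number of steps. This gives our main result. Logarithms are to base $2$.

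\begin{thm}\label{thm:main}
Let $H$ be a hypergraph on $k\ge2$ vertices with edge-connectivity $\lambda\ge1$.
\begin{enumerate}
\item[(a)] For every $n\ge2$,
\begin{equation}
\bQ(\GHZ^H_n)\ge\Big(\frac{n}{12k^3}\Big)^{\lambda}.
\end{equation}
\item[(b)] If $0<\eta\le1$ and $t\ge100\,\lambda\,\eta^{-2}\log(k\lambda)$, then $t$ copies of $\GHZ^H_2$ can be converted by SLOCC to $\lfloor(1-\eta)\lambda t\rfloor$ copies of $\GHZ_2$.
\end{enumerate}
\end{thm}

In the other direction, polynomially many parties are enough to remove all the benefit of high connectivity.

\begin{thm}\label{thm:lower}
Let $\lambda\ge2$, $n\ge2$ and $k\ge(n+1)^{7\lambda}$. There is a hypergraph $H$ on $k$ vertices with $\lambda(H)=\lambda$ and $\bQ(\GHZ^H_n)=n$.
\end{thm}

In particular, for $t\le\frac{\log k}{7\lambda}-1$ there is a hypergraph for which $t$ copies yield only $t$ GHZ states. Together the two theorems show that, for fixed $\lambda\ge2$ and a fixed rate strictly between $1$ and $\lambda$, the least number of copies that suffices for every hypergraph on $k$ vertices with edge-connectivity $\lambda$ is $\Theta(\log k)$. This holds both for SLOCC conversions and for degenerations.

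\section{Proof of main result}\label{sec:proof}

Let $p$ be a prime, and label the terms of $\GHZ^H_p$ by $x\in\F_p^E$. A linear form is \emph{local at $v$} if it depends only on $x|_{E_v}$. We first specify the sequence of constraints that the parties will impose.

\begin{defn}
A reduction of $H$ over $\F_p$ consists of subspaces $\F_p^E=L_0\supseteq L_1\supseteq\cdots\supseteq L_s$ and forms $y_1,\ldots,y_\lambda$ local at vertex $1$. We require that $y=(y_1,\ldots,y_\lambda)$ maps $L_s$ bijectively onto $\F_p^\lambda$, that $x\mapsto x|_{E_v}$ is injective on $L_s$ for every $v$, and that each step is of one of the following kinds.
\begin{enumerate}
\item[(L)] $L_{j+1}=\{x\in L_j: a(x)=0\}$ for a local form $a$.
\item[(A)] $L_{j+1}=\{x\in L_j: a_v(x)=\theta(x)\text{ for all }v\in S'\}$. Here $S'\subseteq V\setminus\{1\}$, each $a_v$ is local at $v$, and $\theta=\sum_i\xi_iy_i$ for nonnegative integers $\xi_i$ with sum at most $2k^2$. Moreover, there are positive integers $c_v$ with sum $C\le3k$ such that
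\begin{equation}\label{eq:average}
\sum_{v\in S'}c_va_v=C\theta\qquad\text{on }L_j.
\end{equation}
\end{enumerate}
\end{defn}

A reduction can be carried out with the quadratic weights used above, which go back to \cite{Strassen}. It can also be carried out exactly with the spheres of Behrend \cite{Behrend}. The combination of local hash values with average-free sets is familiar from \cite{CW,CVZ}.

\begin{thm}\label{thm:protocol}
Suppose that $H$ has a reduction over $\F_p$.
\begin{enumerate}
\item[(i)] $\bQ(\GHZ^H_p)\ge\lceil p/6k^3\rceil^\lambda$.
\item[(ii)] If $m,d$ are positive integers with $(6k^3m)^d\le p$, then $\GHZ^H_p$ can be converted by SLOCC to a GHZ state with at least $m^{d\lambda}(dm^2)^{-\lambda(\lambda+1)/2}$ levels.
\end{enumerate}
\end{thm}
\begin{proof}
For $\Omega\subseteq\F_p^\lambda$, let $\psi_j$ be the sum of the terms with $x\in L_j$ and $y(x)\in\Omega$. Party $1$ obtains $\psi_0$ by a projection, and $\psi_s$ is a GHZ state with $|\Omega|$ levels. A step of kind (L) is also a local projection. It remains to choose $\Omega$ and to implement the steps of kind (A). We identify residues with $0,\ldots,p-1$.

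(i) Let $m=\lceil p/6k^3\rceil$, $M=2k^2(m-1)$ and $\Omega=\{0,\ldots,m-1\}^\lambda$. Then $\theta\in[0,M]$ on every term of $\psi_j$. Each $v\in S'$ projects onto $a_v\in[0,M]$, which keeps all terms of $\psi_{j+1}$. Since $CM<p$, equation \eqref{eq:average} now holds over the integers. Party $v$ multiplies by $\epsilon^{c_va_v^2}$ and party $1$ by $\epsilon^{-C\theta^2}$. The total exponent is $\sum_vc_v(a_v-\theta)^2$, so $\psi_j$ degenerates to $\psi_{j+1}$.

(ii) Let $q=6k^3m$ and $M=2k^2(m-1)$. For $0\le a<q^d$, write $\vec a\in\mathbb{Z}^d$ for the vector of base-$q$ digits of $a$. There are $m^{d\lambda}$ tuples $y$ with all $\vec y_i\in\{0,\ldots,m-1\}^d$, and their Gram matrices $(\langle\vec y_i,\vec y_{i'}\rangle)$ take at most $(dm^2)^{\lambda(\lambda+1)/2}$ values. Let $\Omega$ be a largest set of such tuples with a common Gram matrix.

On every term of $\psi_j$ we have $\vec\theta=\sum_i\xi_i\vec y_i\in[0,M]^d$, and the Euclidean norm of $\vec\theta$ is the same for all terms. Each $v\in S'$ projects onto the values $a_v<q^d$ for which $\vec a_v$ lies in $[0,M]^d$ and has this norm. All terms of $\psi_{j+1}$ survive. Since $CM<q$ and $q^d\le p$, every surviving term satisfies $\sum_vc_v\vec a_v=C\vec\theta$. Hence $\sum_vc_v\|\vec a_v-\vec\theta\|^2=0$, and the resulting state is $\psi_{j+1}$.
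\end{proof}

The main task is to show that reductions exist. For this we need a more general setting, because after one step the state no longer comes from a hypergraph. An \emph{arrangement} is a family $(U_v)_{v\in V}$ of subspaces spanning a finite-dimensional vector space $W$. We write $U_X=\sum_{v\in X}U_v$. A set $S\subseteq V$ is \emph{$\lambda$-connected} if
\begin{equation}
\dim(U_X\cap U_{S\setminus X})\ge\lambda\qquad\text{for all }\emptyset\ne X\subsetneq S.
\end{equation}
The arrangement is $\lambda$-connected if $V$ is. For a subspace $Z$, the arrangement $W/Z$ consists of the images of the $U_v$.

In our application, $W$ is the dual of $L_j$ and $U_v$ consists of the restrictions of the forms local at $v$. Requiring the forms in $Z$ to vanish replaces $W$ by $W/Z$. The initial arrangement is $\lambda(H)$-connected, since $\dim(U_X\cap U_{V\setminus X})$ counts the edges that meet both sides. We will lower $\dim W$ while preserving this property.

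An averaging step involving every party may impose too many constraints. We therefore apply it to a minimal $\lambda$-connected set containing vertex $1$. Such a set satisfies the following inequality.

\begin{lem}\label{lem:minimal}
Let $S$ be minimal under inclusion among the $\lambda$-connected sets with $1\in S$ and $|S|\ge2$. For $Y\subseteq S$ put $T_Y=U_Y\cap U_{S\setminus Y}$, and for a family $\cY$ of subsets put $T(\cY)=\sum_{Y\in\cY}T_Y$. Then
\begin{equation}
\dim T(\cY)\ge|\cY|+\lambda-1
\end{equation}
for every nonempty family $\cY$ of disjoint nonempty subsets of $S\setminus\{1\}$.
\end{lem}
\begin{proof}
In this proof a family is always a nonempty collection of disjoint nonempty proper subsets of $S$. Call it \emph{deficient} if $\dim T(\cY)\le|\cY|+\lambda-2$. Each member satisfies $\dim T_Y\ge\lambda$, so a deficient family has at least two members.

Let $Y=Y_1\sqcup Y_2$. Then $T_{Y_1}=U_{Y_1}\cap(U_{Y_2}+T_Y)$, and symmetrically for $T_{Y_2}$. So the intersection of the images of $U_{Y_1}$ and $U_{Y_2}$ in $U_Y/T_Y$ equals both the image of $T_{Y_1}$ and the image of $T_{Y_2}$. Denote its dimension by $e(Y_1,Y_2)$. Call $Y$ \emph{solid} if $e(Y_1,Y_2)\ge1$ whenever $Y_1$ and $Y_2$ are nonempty. If $e(Y_1,Y_2)=0$, then both $T_{Y_1}$ and $T_{Y_2}$ lie in $T_Y$. By splitting repeatedly, we see that any given element of $Y$ belongs to a solid set $Y'\subseteq Y$ with $T_{Y'}\subseteq T_Y$.

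We claim that if $\cZ$ is a deficient family of solid sets with no deficient proper subfamily, then its union is $\lambda$-connected. Split the union into nonempty sets $X$ and $X'$. Put $N=T(\cZ)$ and $e_Y=e(Y\cap X,Y\cap X')$. A sum $\sum_{Y\in\cZ}u_Y$ with $u_Y\in U_Y$ lies in $N$ only if $u_Y\in T_Y$ for every $Y$. Hence $U_{X\cup X'}/N=\bigoplus_{Y\in\cZ}U_Y/T_Y$, and counting dimensions gives
\begin{equation}\label{eq:count}
\dim(U_X\cap U_{X'})=\sum_{Y\in\cZ}e_Y+\dim(U_X\cap N)+\dim(U_{X'}\cap N)-\dim N.
\end{equation}
Let $\cZ_1$ consist of the members contained in $X$. If there are none, let it consist instead of one member meeting both $X$ and $X'$. Define $\cZ_2$ likewise for $X'$. As $|\cZ|\ge2$, we can take $\cZ_1$ and $\cZ_2$ disjoint. We have
\begin{equation}
\dim(U_X\cap N)+\sum_{Y\in\cZ_1}e_Y\ge|\cZ_1|+\lambda-1.
\end{equation}
In the first case this holds because $T(\cZ_1)\subseteq U_X\cap N$ and $\cZ_1$ is not deficient. In the second case $\cZ_1=\{Y\}$, and $U_X\cap N$ contains $T_{Y\cap X}\cap T_Y$, which has dimension at least $\lambda-e_Y$. The same inequality holds for $X'$ and $\cZ_2$. Every other member meets both sides and so has $e_Y\ge1$. Thus \eqref{eq:count} is at least $|\cZ|+2\lambda-2-\dim N\ge\lambda$, which proves the claim.

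Now suppose that some deficient family $\cY$ avoids vertex $1$. After shrinking its members and then passing to a subfamily, we may assume that its members are solid and that no proper subfamily is deficient. Remove one member $Y_0$ to obtain $\cY'$. Comparing dimensions shows that $T(\cY')=T(\cY)$.

The set $O=S\setminus\bigcup\cY$ contains $1$, and $T_O=T_{\bigcup\cY}\subseteq T(\cY)$. Choose a solid set $O'\subseteq O$ with $1\in O'$ and $T_{O'}\subseteq T_O$. Then $\cY'\cup\{O'\}$ is deficient, and a minimal deficient subfamily of it must contain $O'$. By the claim, the union of this subfamily is $\lambda$-connected. It contains $1$, has at least two elements and misses $Y_0$. This contradicts the choice of $S$.
\end{proof}

Let the arrangement be defined over $\F_p$, and fix $S$ as in Lemma \ref{lem:minimal}. Consider the space of relations
\begin{equation}
R=\Big\{\beta\in\bigoplus_{v\in S}U_v:\ \sum_{v\in S}\beta_v=0\Big\}.
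\end{equation}
Choose a basis $(\beta^j)$ of $R$, let $K$ be the field of rational functions over $\F_p$ in variables $\xi_j$, and let $b=\sum_j\xi_j\beta^j$ be the generic relation. We extend scalars to $K$ without changing notation. The derivations $\partial_j=\partial/\partial\xi_j$ preserve every subspace defined over $\F_p$. Let $B$ be the span of the vectors $b_v$, $v\in S$.

The first half of the next proof is Lov\'asz's formula for the intersections of subspaces with a generic hyperplane \cite{Lovasz}. We include an argument valid in characteristic $p$.

\begin{lem}\label{lem:generic}
\leavevmode
\begin{enumerate}
\item[(i)] Up to a scalar, the only linear dependence among the $b_v$ is $\sum_vb_v=0$.
\item[(ii)] The set $S$ is $(\lambda-1)$-connected in $W/B$.
\item[(iii)] If $P\subseteq W$ is a $\lambda$-dimensional subspace defined over $\F_p$, then $\dim(P\cap B)\le1$.
\end{enumerate}
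\end{lem}
\begin{proof}
Let $F_v\subseteq R^*$ consist of the linear functions of $\beta$ that depend only on $\beta_v$. Since $T_{\{v\}}\ne0$, both $F_v$ and $b_v$ are nonzero. Put $G_v=F_v\cap b^\perp$, and let $F_Y$ and $G_Y$ denote the sums over $v\in Y$. Call $Y$ \emph{full} if $G_Y=F_Y\cap b^\perp$. Singletons are full. Given a nonempty $X\subseteq S$, take a partition $\cY_X$ of $X$ into as few full sets as possible. We claim that
\begin{equation}\label{eq:lovasz}
\dim G_X=\sum_{Y\in\cY_X}(\dim F_Y-1).
\end{equation}

If not, the spaces $G_Y$ are dependent. Choose a minimal $\cZ\subseteq\cY_X$ admitting nonzero $g_Y\in G_Y$ with $\sum_{Y\in\cZ}g_Y=0$. These $g_Y$ span a space of dimension $|\cZ|-1$. So, as $j$ varies, the vectors $(g_Y(\beta^j))_{Y\in\cZ}$ span all vectors in $K^{\cZ}$ with coordinate sum zero. Differentiating $\sum_Yg_Y=0$ and $g_Y(b)=0$ shows that $h_Y=-\partial_jg_Y\in F_Y$ satisfies $\sum_Yh_Y=0$ and $h_Y(b)=g_Y(\beta^j)$. By taking linear combinations, every vector with coordinate sum zero can be written as $(h_Y(b))_{Y\in\cZ}$ with $h_Y\in F_Y$ and $\sum_Yh_Y=0$.

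Now let $f=\sum_{Y\in\cZ}f_Y$ with $f_Y\in F_Y$ and $f(b)=0$. Subtracting a suitable tuple $(h_Y)$, we can arrange that $f_Y(b)=0$ for every $Y$. Hence $\bigcup\cZ$ is full. This contradicts the choice of $\cY_X$ and proves \eqref{eq:lovasz}.

Let $\cY$ be any partition of $S$ with at least two parts. The projection $R|_Y$ of $R$ to the coordinates in $Y$ has dimension $\dim F_Y$. Summing all coordinates maps $\bigoplus_{Y\in\cY}R|_Y$ onto $T(\cY)$, with kernel $R$. Applying Lemma \ref{lem:minimal} to the parts not containing $1$, we get
\begin{equation}\label{eq:partition}
\sum_{Y\in\cY}(\dim F_Y-1)=\dim R+\dim T(\cY)-|\cY|\ge\dim R+\lambda-2.
\end{equation}

(i) Whether $\cY_S$ has one part or several, \eqref{eq:lovasz} and \eqref{eq:partition} give $\dim G_S\ge\dim R-1$. Thus $G_S=b^\perp$. The annihilator of $G_X$ consists of the relations $\beta$ with $\beta_v\in Kb_v$ for all $v\in X$. For $X=S$ this annihilator is $Kb$, which proves (i).

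(ii) Let $\bar R$ be the kernel of the sum map $\bigoplus_{v\in S}U_v/Kb_v\to W/B$. It is the image of $R$, so $\dim\bar R=\dim G_S$. Its subspace $\bar R_X$ of elements supported on $X$ has dimension $\dim G_S-\dim G_{S\setminus X}$. For $\emptyset\ne X\subsetneq S$, the images of $U_X$ and $U_{S\setminus X}$ in $W/B$ therefore intersect in dimension
\begin{equation}\label{eq:cut}
\begin{split}
\dim\bar R-\dim\bar R_X-\dim\bar R_{S\setminus X}&=\dim G_X+\dim G_{S\setminus X}-\dim G_S\\
&\ge\lambda-1.
\end{split}
\end{equation}
The inequality follows from \eqref{eq:lovasz} and from \eqref{eq:partition} for the partition $\cY_X\cup\cY_{S\setminus X}$.

(iii) Suppose that $0\ne\sum_v\tau_vb_v\in P$. The $\tau_v\in K$ are not all equal, and after subtracting a constant we may assume that $X=\{v\in S:\tau_v=0\}$ is nonempty. Applying $\partial_j$ gives $\sum_v\t_v\beta^j_v\in P+B$ for every $j$, where $t_v:=\tau_v$. Hence the map $\bar R\to W/B$, $\beta\mapsto\sum_v\tau_v\beta_v$, has rank at most $\lambda-\dim(P\cap B)$.

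If $\beta$ is in the kernel of this map, then $(\tau_v\beta_v)_v\in\bar R_{S\setminus X}$, and this element vanishes only when $\beta\in\bar R_X$. So the kernel has dimension at most $\dim\bar R_X+\dim\bar R_{S\setminus X}$. By \eqref{eq:cut}, the rank is at least $\lambda-1$, and (iii) follows.
\end{proof}

We will have to replace the variables by small integers. There are exponentially many bipartitions to preserve, but $2(k-1)$ determinants control all of them. The argument is the matroid intersection proof of Tutte's linking theorem. We use it as transfer determinants are used in linear network coding \cite{KM}.

\begin{lem}\label{lem:certificate}
Consider an arrangement over $\F_p$, and a subspace $Z$ over an extension field such that $W/Z$ is $\lambda$-connected. Then $Z$ has complements $D_1,\ldots,D_{2k-2}$, defined over $\F_p$, such that $W/Z'$ is $\lambda$-connected for every common complement $Z'$ of the $D_i$.
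\end{lem}
\begin{proof}
Let $\rho=\dim W/Z$, and let $\rk$ denote rank modulo $Z$. Let $\Gamma$ be the disjoint union of the sets of $\F_p$-vectors of the $U_v$. For each $v$, choose a set $I_v$ of $\lambda$ such vectors in $U_v$ that is independent modulo $Z$.

Fix $w\ne1$ and $A\subseteq\Gamma$. No vector space is the union of two proper subspaces. So each $U_v$ is spanned either by its vectors in $A$ or by its vectors in $\Gamma\setminus A$. By $\lambda$-connectivity,
\begin{equation}
\rk(A\cup I_1)+\rk((\Gamma\setminus A)\cup I_w)\ge\rho+\lambda.
\end{equation}
(If one side spans every $U_v$, the two terms are $\rho$ and at least $\lambda$.)

By Edmonds' theorem \cite{Edmonds}, two matroids on $\Gamma$ with rank functions $r,r'$ have a common independent set of size $\min_A(r(A)+r'(\Gamma\setminus A))$. Apply this to the ranks modulo $Z+\langle I_1\rangle$ and modulo $Z+\langle I_w\rangle$. We obtain $J_w\subseteq\Gamma$ of size $\rho-\lambda$ such that $J_w\cup I_1$ and $J_w\cup I_w$ are both bases modulo $Z$. Let the $D_i$ be the spans of these sets, for all $w\ne1$.

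Suppose that all these sets are also bases modulo $Z'$. If $1\in X$ and $w\notin X$, then the dimensions of $U_X$ and $U_{V\setminus X}$ in $W/Z'$ add up to at least $|J_w|+2\lambda=\rho+\lambda$, as required.
\end{proof}

We can now construct the reduction.

\begin{thm}\label{thm:reduction}
If $p>6k^3$ is a prime, then every hypergraph on $k\ge2$ vertices with edge-connectivity $\lambda\ge1$ has a reduction over $\F_p$.
\end{thm}
\begin{proof}
We use the following fact. In characteristic $p$, a nonzero polynomial of total degree at most $\delta<p$ is nonzero at some tuple of nonnegative integers with sum at most $\delta$. To see this, expand it in the basis $\prod_i\binom{x_i}{\alpha_i}$ with $\sum_i\alpha_i\le\delta$, and evaluate at a minimal $\alpha$ whose coefficient is nonzero.

Suppose first that $\dim U_v>\lambda$ for some $v$, and let $z$ be a generic vector of $U_v$. If $v\in X$, factoring out $z$ changes $\dim(U_X\cap U_{V\setminus X})$ only when $U_v\subseteq U_{V\setminus X}$. In that case the dimension exceeds $\lambda$ and drops by one. So the quotient is $\lambda$-connected. The conditions of Lemma \ref{lem:certificate} say that $2k-2$ nonzero linear functions of $z$ do not vanish, and they can be met over $\F_p$. This gives a step of kind (L) that lowers $\dim W$ and preserves $\lambda$-connectivity.

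After finitely many such steps, all $U_v$ have dimension $\lambda$. Fix a basis $y_1,\ldots,y_\lambda$ of $U_1$. In every further $\lambda$-connected quotient these dimensions stay the same, and the $y_i$ remain a basis of $U_1$. If all $U_v$ coincide, then they equal $W$ and the reduction is complete. Otherwise we find a step of kind (A) that lowers $\dim W$ and preserves $\lambda$-connectivity.

The set $\{1\}\cup\{v:U_v\ne U_1\}$ is $\lambda$-connected. Inside it choose $S$ as in Lemma \ref{lem:minimal}. Two distinct $\lambda$-dimensional spaces meet in dimension less than $\lambda$, so $|S|\ge3$. Put $S'=S\setminus\{1\}$. Since $T_{\{1\}}=U_1$, the space $R$ projects onto $U_1$. Choose its basis so that $\beta^i_1=-y_i$ for $i\le\lambda$ and $\beta^j_1=0$ for $j>\lambda$. The generic relation then reads
\begin{equation}
\sum_{v\in S'}b_v=\theta,\qquad\theta=\sum_{i=1}^\lambda\xi_iy_i.
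\end{equation}
By Lemma \ref{lem:generic}(i), the $b_v$ with $v\in S'$ form a basis of $B$. Adjoin further variables $c_v$, $v\in S'$, and consider the hyperplane
\begin{equation}\label{eq:Z}
Z=\Big\{\sum_{v\in S'}\tau_vb_v:\ \sum_{v\in S'}\tau_vc_v=0\Big\}
\end{equation}
of $B$. It contains no nonzero vector defined over $K$.

We check that $W/Z$ is $\lambda$-connected. Let $\emptyset\ne X\subsetneq V$. If $X$ splits $S$, then the images of $U_{S\cap X}$ and $U_{S\setminus X}$ in $W/Z$ both contain the line $B/Z$. Modulo this line they meet in dimension at least $\lambda-1$ by Lemma \ref{lem:generic}(ii), which gives $\lambda$ in total. If $X$ does not split $S$, choose a $\lambda$-dimensional $P\subseteq U_X\cap U_{V\setminus X}$ over $\F_p$. By Lemma \ref{lem:generic}(iii), $P\cap B$ is zero or a line defined over $K$. Hence $P\cap Z=0$, and $P$ embeds in $W/Z$.

Take the subspaces $D_i$ given by Lemma \ref{lem:certificate}. For each $i$, form the determinant of the vectors $(b_v,c_v)$, $v\in S'$, together with the vectors $(u,0)$, where $u$ runs over a basis of $D_i$. This is a nonzero polynomial of degree at most $k-2$ in $\xi$ and of degree one in $c$. Wherever it does not vanish, the space \eqref{eq:Z} is a complement of $D_i$.

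The product of these determinants has degree at most $2k^2$ in $\xi$ and degree $2k-2$ in $c$. Apply the fact above first to $\xi$, and then to the variables $c_v-1$. We obtain nonnegative integers $\xi_j$ with sum at most $2k^2$, and positive integers $c_v$ with sum $C\le3(k-1)$, at which the product is nonzero. Let $Z'$ be the space \eqref{eq:Z} for these values. Then $\dim Z'=|S|-2\ge1$, and $W/Z'$ is $\lambda$-connected.

Finally, set $a_v=Cc_v^{-1}b_v\in U_v$, noting that $C$ and the $c_v$ are nonzero modulo $p$. Equation \eqref{eq:average} holds. The space $Z'$ is spanned by the differences $a_v-a_w$, and therefore by the forms $a_v-\theta$. This is a step of kind (A).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) We may assume that $n>12k^3$. Choose a prime $p$ with $n/2<p\le n$ and project $\GHZ^H_n$ to $\GHZ^H_p$. Theorems \ref{thm:reduction} and \ref{thm:protocol}(i) give the bound.

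(b) Put $\ell=\log(k\lambda)\ge1$ and $d=\lceil2(\lambda+1)/\eta\rceil\le5\lambda/\eta$. Then $\log(12k^3)\le7\ell$ and $\log d\le5\ell/\eta$. Choose a prime $p$ with $2^{t-1}<p\le2^t$. Let $m=2^\sigma$, where $\sigma=\lfloor(t-1)/d-\log(6k^3)\rfloor\ge0$. By Theorems \ref{thm:reduction} and \ref{thm:protocol}(ii), we obtain $\GHZ_r$ with
\begin{equation}
\begin{split}
\frac{\log r}{\lambda}&\ge(d-\lambda-1)\sigma-\lambda\log d\\
&\ge\Big(1-\frac\eta2\Big)t-1-d\log(12k^3)-\lambda\log d\\
&\ge\Big(1-\frac\eta2\Big)t-\frac{41\lambda\ell}{\eta}.
\end{split}
\end{equation}
The last expression is at least $(1-\eta)t$.
\end{proof}

It remains to prove the lower bound on the number of copies. The hypergraph is modelled on the networks that force large alphabets in multicast coding \cite{LL}. The classical argument is a pigeonhole principle for codewords. To apply it to arbitrary local linear maps, we use a dimension that cannot increase under degeneration.

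\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $m=n+1$. For a $k$-partite state $\psi$, let
\begin{equation}
\mu(\psi)=\dim\operatorname{span}\{(\pi_1\otimes\cdots\otimes\pi_k)\psi^{\otimes m}:\ \pi_v\in\mathfrak{S}_m\},
\end{equation}
where $\pi_v$ permutes the $m$ systems held by party $v$. These permutations commute with $A_v^{\otimes m}$, and linear independence is an open condition. So $\mu$ does not increase under degeneration.

We have $\mu(\GHZ_m)\ge(m!)^{k-1}$. Indeed, let $w=\ket{1,2,\ldots,m}$. Among the vectors with $\pi_1$ equal to the identity, the term $w\otimes\pi_2w\otimes\cdots\otimes\pi_kw$ occurs in exactly one.

Let $h=\lambda+2m^4$ and $N=\binom m2h\le\lambda m^6$. Take edges $1,\ldots,N$, and for each $\lambda$-element set of edges take one vertex incident with exactly those edges. The number of vertices is
\begin{equation}
k_0=\binom N\lambda\le(\mathrm{e}m^6)^\lambda\le m^{7\lambda}.
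\end{equation}
Every vertex has degree $\lambda$ and any two edges intersect, so $\lambda(H)=\lambda$.

A term of $(\GHZ^H_n)^{\otimes m}$ assigns to each edge a word of length $m$ over $n$ letters, and there are $n^{mN}$ terms. Every such word has two equal letters. Hence in each term there are $h$ edges whose words repeat a letter at the same pair of positions. For each of the $\binom h\lambda$ vertices that see only these edges, the local basis vector has at most $m!/2$ images under $\mathfrak{S}_m$. Counting all the basis vectors that can occur, we find
\begin{equation}
\mu(\GHZ^H_n)\le n^{mN}\,(m!)^{k_0}\,2^{-\binom h\lambda}<(m!)^{k_0-1}.
\end{equation}
The last inequality holds because $\binom h\lambda\ge\binom h2\ge hm^4$, while $mN\log n+\log m!\le hm^4/2+m^2$.

Thus $\bQ(\GHZ^H_n)\le n$. Equality holds, since each party can project onto the terms in which all its labels agree. For $k>k_0$, add copies of an existing vertex. This leaves $\lambda(H)$ unchanged. It does not increase the border subrank, because merging the copies recovers the original state up to local isomorphism.
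\end{proof}

\section{Discussion}

Letting $t$ tend to infinity in Theorem \ref{thm:main}(b) recovers the rate found in \cite{VC}, without orthogonal representations. Part (a) can also be read as a statement about tensor networks \cite{CLVW}. On any graph with $k$ vertices and edge-connectivity $\lambda\ge1$, the border bond dimension of $\GHZ_r$ lies between $r^{1/\lambda}$ and $\lceil12k^3r^{1/\lambda}\rceil$.

The proofs of Theorems \ref{thm:protocol} and \ref{thm:reduction} use the hypergraph only through its arrangement. They therefore apply to the uniform superposition over any linear code $L\subseteq\F_p^{n_1}\oplus\cdots\oplus\F_p^{n_k}$, where party $v$ holds the $v$th block and $p>6k^3$. If the least bipartite rank of this state is $p^\lambda$, then its border subrank is at least $(p/6k^3)^\lambda$, whatever the block lengths and the coefficients of the code.

Several questions remain open. We have not determined the best power of $k$ in Theorem \ref{thm:main}(a), nor the best dependence on $\lambda$ and $\eta$ in part (b). For degenerations, part (a) shows that $\eta^{-1}\log(12k^3)$ copies already give a GHZ state with at least $(1-\eta)\lambda$ qubits per copy, independently of $\lambda$. The hypergraphs in Theorem \ref{thm:lower} have large edges, and we do not prove a logarithmic lower bound for graphs. Finally, as in \cite{VC}, no claim is made about the probability of success.

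\end{document}
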